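# LEARNING IS ALMOST AS CHEAP AS VERIFICATION IN CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A contextual bandit algorithm that is told the true loss function must still explore in order to certify its regret, because what it was told might be false. We show that learning without this advice costs only logarithmic factors more. For every class of $M$ loss functions, one learner certifies, on every instance, a regret within a factor $O(\log M\log(MT))$ of the best bound that an algorithm designed for that instance can certify. Contexts may be chosen adaptively. The comparison has no additive term and does not involve the number of actions. The competitor must remain valid on a class of at most $2M^2$ functions, obtained by adding to the true function the differences of members, scaled by $1$ or by $\lambda=2$. For oblivious contexts, any $\lambda>1$ suffices and the overhead falls to a single logarithm. An overhead of order $\log M$ is necessary, and at $\lambda=1$ it can be linear in $M$. For IID contexts we give a formula for the cost of verification and attain it without knowing the context distribution.

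## 1 Introduction

A contextual bandit learner observes only the loss of the action it takes, so a regret guarantee obliges it to try actions that it believes to be worse. How much of this exploration is necessary on the instance at hand?

Anonymous (2027) raises this question for regression-oracle reductions (Foster & Rakhlin, 2020; Foster & Krishnamurthy, 2021). That paper's algorithm, MinCE, plays the least exploratory allocation satisfying a one-step regret inequality. As the paper notes, this minimum is relative to the inequality and is not a lower bound for all algorithms. The inequality ignores both the function class and the evidence already collected. With $A$ actions, minimax tuning, and predictions in $[1/4,3/4]$, its Theorem 6 forces $\Omega(\min\{T,\sqrt{AT\log M}\})$ expected nongreedy actions on every instance.

We compare instead with every algorithm that can vouch for its regret, including algorithms designed for the true loss function. Such an algorithm has nothing to learn. It explores only enough to notice, before its guarantee fails, that its model is wrong. We call it a *verifier*.

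Verification also underlies the asymptotic theory of Graves & Lai (1997). At finite horizons it can be far cheaper than learning, since a learner must also discover where to explore (Wagenmaker & Foster, 2023). We show that this obstruction disappears, for every finite class, once the verifier must also handle alternatives built from differences of members.

The paper makes four contributions.

1. **A reduction from learning to verification** (Theorems 2 and 3). The algorithm Vote combines $M$ black-box verifiers. Its certified regret is $O(\log M\log(MT))$ times that of the true model's verifier, under adaptive contexts. The comparison holds at every scale, from constant regret upward.
2. **Necessary and sufficient exploration laws** (Theorem 4, Corollary 5). For IID contexts, one optimization problem at the true model determines the cost of verification up to logarithmic factors. For all context regimes, we characterize when greedy actions suffice.
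3. **A single logarithm for oblivious contexts** (Theorem 6). The algorithm Duel runs the verifiers of two sampled models and gives each the residuals of the other.
4. **A sharp threshold** (Theorem 7). The factor $\log M$ is necessary. Scaling differences by any fixed $\lambda>1$ allows logarithmic overhead for oblivious contexts, whereas $\lambda=1$ can force overhead linear in $M$.

## 2 Problem Setting

The context space $\mathcal X$ and action set $\mathcal A$ are finite, and their sizes do not enter our bounds. Fix a horizon $T\ge2$ and a class $\mathcal F$ of $M\ge2$ functions from $\mathcal X\times\mathcal A$ to $[0,1]$. The letter $C$ denotes universal constants.

In the *environment* $u:\mathcal X\times\mathcal A\to\mathbb R$, an algorithm sees $x_t$, plays $a_t$, and observes $\ell_t=u(x_t,a_t)+\xi_t$, with independent standard Gaussian noise. Let $\pi_u(x)$ be the greedy action under a fixed tie rule, and put

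$$\Delta_u(x,a)=u(x,a)-\min_b u(x,b),\qquad \mathrm{Reg}_u(t)=\sum_{s\le t}\Delta_u(x_s,a_s).$$

**Assumption 1 (Realizability).** *The learner's environment is an unknown $f^*\in\mathcal F$.*

**Context regimes.** A *regime* is a set $\mathcal D$ of distributions on $\mathcal X$. An adversary picks $D_t\in\mathcal D$, and $x_t$ is drawn from $D_t$. By default the adversary is *adaptive*: it sees all past contexts, actions and losses. In an *oblivious* regime it fixes $D_1,\dots,D_T$ in advance. Singletons give IID contexts, and the set of all distributions gives adversarial contexts. Smoothed contexts lie between the two.

**Definition 1 (Verifier).** An *$(R,\delta)$-verifier for $f$ against a class $\mathcal G$* is a bandit algorithm that may reject and stop at the end of any round. It must satisfy two conditions against every adversary in the regime.

- *Soundness.* In every environment $u\in\mathcal G$, the regret accumulated until it stops exceeds $R$ with probability at most $\delta$.
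- *Completeness.* In the environment $f$, it rejects with probability at most $\delta$.

For $\lambda\in[1,2]$, define

$$\mathcal H=\{g-g':g,g'\in\mathcal F\},\qquad \mathcal F_\lambda(f)=(f+\mathcal H)\cup(f+\lambda\mathcal H).$$

The class $\mathcal F_\lambda(f)$ contains $\mathcal F$, has at most $2M^2$ members, and has gaps at most $5$. The enlargement multiplies a norm bound or Lipschitz constant by at most five, and a sparsity or rank by at most three.

The *verification cost* $V_{\lambda,\delta}(f)$ is the least positive integer $R$ for which $f$ has an $(R,\delta)$-verifier against $\mathcal F_\lambda(f)$. It is at most $5T$. When $\lambda=2$ and $\delta=1/200$, we write $V(f)$ and speak of an *$R$-verifier*.

This benchmark covers every algorithm with a running regret certificate. Suppose an algorithm reports numbers $U_t$ that, in each environment of $\mathcal F_\lambda(f)$, bound its regret at all times with probability $1-\delta$. Suppose also that $\max_tU_t\le R$ with probability $1-\delta$ under $f$. Rejecting when $U_t>R$ then gives an $(R+5,\delta)$-verifier. A high-probability worst-case guarantee is the case of constant $U_t$.

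## 3 Proposed Algorithms: Vote and Duel

Fix a failure probability $\eta\in(0,1)$, and set

$$L=\lceil\log(7M^2T^2/\eta)\rceil,\qquad \beta=624L,\qquad c=1/1600.$$

**The cumulative certificate.** For $h\in\mathcal H$, define

$$\Gamma_f(h,x)=\max_{a,b}\big\{2h(x,b)-2h(x,a)-\Delta_f(x,a)-\Delta_f(x,b)\big\}\in[0,4].$$

This measures how far the perturbations $\pm2h$ overturn the gaps of $f$. Maximizing over $a$ and $b$ separately shows that, for every action $a$,

$$\Delta_{f+2h}(x,a)+\Delta_{f-2h}(x,a)=2\Delta_f(x,a)+\Gamma_f(h,x).\tag{1}$$

**Definition 2 (Certified sequences and valid plans).** A sequence $(x_s,a_s)_{s\le t}$ is *$B$-certified for $f$* if $\sum_s\Delta_f(x_s,a_s)\le B$ and, for every $h\in\mathcal H$,

$$\sum_{s\le t}h(x_s,a_s)^2\le\beta\quad\Longrightarrow\quad\sum_{s\le t}\Gamma_f(h,x_s)\le B.\tag{2}$$

A *plan* is a randomized online rule that proposes actions from contexts without seeing real losses. It is *$B$-valid for $f$* if, against every adversary in the regime, all its prefixes are $B$-certified for $f$ with probability at least $1-5M^2Te^{-L}$.

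**Following a random plan.** Vote runs one plan per surviving model and follows a random one. All sums below run over the current epoch, and $Q_t(f)=\sum_{s\le t}(f(x_s,a_s)-\ell_s)^2$.

> **Algorithm 1: Vote**
>
> **Input:** a plan for each model and budget; an initial budget $B\ge L$, by default $L$.
>
> Set $S=\mathcal F$ and repeat the following epoch.
>
> 1. Set $n_0=|S|$. Start a fresh budget-$B$ plan for each $f\in S$.
> 2. While $|S|>n_0/2$, play a round $t$. Report $U_t=1600B\log_2M$. Receive $x_t$ and each plan's proposal $a_t^f$. Draw $\hat f_t$ uniformly from $S$, play its proposal, and observe $\ell_t$. Then simultaneously remove every $f\in S$ for which one of the following holds:
>    - (i) $Q_t(f)>\min_{g\in\mathcal F}Q_t(g)+4L$;
>    - (ii) $(x_s,a^f_s)_{s\le t}$ is not $B$-certified for $f$;
>    - (iii) more than half of the models $g\in S$ have $\sum_{s\le t}\Delta_g(x_s,a_s^f)>20B$.
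> 3. If $S$ is empty, double $B$ and reset $S=\mathcal F$.

**Plans from verifiers.** Let $\mathsf{Ver}_f$ be a candidate verifier for $f$. Its *rehearsal with cap $R$* runs $\mathsf{Ver}_f$ on privately simulated losses from the environment $f$. It switches permanently to $\pi_f$ once $\mathsf{Ver}_f$ has rejected, or proposes an action that would take $\mathrm{Reg}_f$ above $R$.

The *rehearsal plan* with budget $B$ keeps $m=4\beta/c$ independent rehearsals with cap $\max\{1,B/(25m)\}$. It passes each context to a uniformly random one and proposes that copy's action.

**Exchanging residuals.** For oblivious regimes, a second algorithm runs verifiers on real losses. It takes $\lambda\in(1,2]$ and $\delta\le1/200$. Put $\rho=(1-e^{-c/8})/15$ and $K=\lceil\rho^{-1}\log(M/\delta)\rceil$.

> **Algorithm 2: Duel**
>
> Start at level $R=\lceil\log(1/\delta)\rceil$. Let $\mathcal F^R=\{f\in\mathcal F:V_{\lambda,\delta}(f)\le R\}$. If this set is nonempty, play $K$ duels. Then double $R$ and repeat. One duel proceeds as follows.
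>
> 1. Draw $f,g$ independently from $\mu(w)\propto e^{-Q(w)/4}$ on $\mathcal F^R$, where $Q$ is the squared loss accumulated at this level. Start fresh $(R,\delta)$-verifiers $\mathsf{Ver}_f$ and $\mathsf{Ver}_g$.
> 2. In each round, a fair coin makes one model *active* and the other *idle*. Only the active verifier advances. Play its action and report to it
> $$\ell_t-\mathrm{idle}(x_t,a_t)+\mathrm{active}(x_t,a_t).$$
> 3. End the duel when a verifier rejects, or when the duel's sum $X_t=\sum_{s\le t}\Delta_{\mathrm{idle}}(x_s,a_s)$ exceeds $\bar X=38R/(\lambda-1)$.

## 4 Theoretical Guarantees

Section 4.1 shows that Vote's reports are valid whatever plans it uses. Section 4.2 compares the reports with the verification cost, and Section 4.3 computes that cost. Section 4.4 asks how small the overhead can be.

### 4.1 Models that certify each other have the true gaps

The reduction rests on a deterministic fact. If each of two models has an error that is small relative to the gaps of the *other*, then their gaps match the true gaps up to constants.

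**Lemma 1 (Mutual certification).** *Fix $f,g\in\mathcal F$ and $x\in\mathcal X$, and let $\gamma=\Gamma_f(g-f^*,x)+\Gamma_g(f-f^*,x)$. For every action $a$,*

$$\Delta_{f^*}(x,a)\le4\Delta_f(x,a)+4\gamma,\qquad \Delta_f(x,a)\le4\Delta_{f^*}(x,a)+4\gamma.$$

Following a random plan tests every model on the proposals of most other models. It need not test any model on its own proposals, and Lemma 1 makes that unnecessary.

**Theorem 2 (Regret guarantee).** *For arbitrary plans and any regime, Vote satisfies the following with probability at least $1-\eta$.*

1. *$\mathrm{Reg}_{f^*}(t)\le U_t$ for every $t\le T$.*
2. *Let $B^*$ be at least the initial budget. If the budget-$B$ plan of $f^*$ is $B$-valid for every $B\ge B^*$, then $U_T\le3200B^*\log_2M$.*

### 4.2 One learner matches every verifier

**Theorem 3 (Learning reduces to verification).** *Run Vote with the rehearsal plans of arbitrary algorithms $(\mathsf{Ver}_f)_{f\in\mathcal F}$. Suppose $\mathsf{Ver}_{f^*}$ is an $R$-verifier for $f^*$ in the actual regime, where $R\ge1$. Then, with probability at least $1-\eta$,*

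$$\mathrm{Reg}_{f^*}(T)\le U_T\le C\,R\,\log M\,\log(MT/\eta).$$

*Vote needs no knowledge of $f^*$, $R$ or the regime. In particular, for every class and regime, one learner achieves this bound with $R=V(f^*)$ for every $f^*\in\mathcal F$.*

Only the true model's verifier has to be good. The class may contain arbitrarily hard instances.

Vote uses real losses only in test (i). Its guarantees therefore hold for any conditionally $1$-sub-Gaussian noise, including losses in $[0,1]$, with the benchmark still defined by Gaussian noise. For losses in $[0,1]$, one can take $\eta=1/T$ and switch to MinCE when $U_t>\sqrt{AT\log M}$. This preserves the bound above in expectation, and it guarantees expected regret $O(\sqrt{AT\log M})$ for all adaptive contexts.

### 4.3 How much exploration does an instance require?

Let $x\sim D$. For an allocation $p$, write $\mathbb E_p$ for the expectation with $a\sim p(\cdot\mid x)$. Define

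$$\mathcal C(f,D)=1+\max_{1\le n\le T}\ n\min_p\Big\{\mathbb E_p\Delta_f+\max_{h\in\mathcal H:\ \mathbb E_ph^2<1/n}\mathbb E\,\Gamma_f(h,x)\Big\}.\tag{3}$$

The first term in braces is the price of exploring. The second is the harm from alternatives that $n$ rounds of this exploration would not reveal. The objective is lower semicontinuous in $p$, so the minimum is attained.

**Theorem 4 (The cost of verification for IID contexts).** *In the regime $\{D\}$, every $f\in\mathcal F$ satisfies*

$$C^{-1}\,\mathcal C(f,D)\le V(f)\le C\log T\,\log(MT)\,\mathcal C(f,D).$$

*Moreover, there are explicit plans, independent of $D$, with which Vote satisfies*

$$\mathrm{Reg}_{f^*}(T)\le U_T\le C\,\mathcal C(f^*,D)\log M\,\log T\,\log(MT/\eta)$$

*with probability at least $1-\eta$, for every $D$ and $f^*$. The running time is polynomial in $M$, $|\mathcal A|$ and $T$.*

**Corollary 5 (Greedy and nearly greedy learning).** *Fix any regime and $r,R\ge1$.*

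*(a) Suppose that every $D\in\mathcal D$ and $h\in\mathcal H$ satisfy*

$$\mathbb E_D\,\Gamma_{f^*}(h,x)\le r\Big(\mathbb E_D\,h(x,\pi_{f^*}(x))^2+\frac1T\Big).\tag{4}$$

*Then Vote with the greedy plans $\pi_f$ has $\mathrm{Reg}_{f^*}(T)\le U_T\le CrL\log M$ with probability at least $1-\eta$. Conversely, if $f^*$ has an $R$-verifier that always plays $\pi_{f^*}$, then (4) holds with $r=CR$.*

*(b) Given $R$ and an integer $N\ge0$, Vote can be configured with the following guarantee. Suppose $f^*$ has an $R$-verifier that departs from $\pi_{f^*}$ at most $N$ times. Then, with probability at least $1-\eta$, Vote has regret at most $CRL\log M$ and departs from $\pi_{\hat f_t}$ in at most $CNL\log M$ rounds.*

### 4.4 How small can the overhead be?

**Theorem 6 (Oblivious contexts).** *Fix an oblivious regime, $\lambda\in(1,2]$ and $\delta\le1/200$. For every $f^*\in\mathcal F$, with probability at least $1-C\delta\log(M/\delta)\log T$, Duel satisfies*

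$$\mathrm{Reg}_{f^*}(T)\le\frac{C\log(M/\delta)}{\lambda-1}\Big(V_{\lambda,\delta}(f^*)+\log\frac1\delta\Big).$$

For a constant failure probability, $1/\delta$ need only be polylogarithmic in $MT$. For fixed $\lambda$, the multiplier is then $O(\log M+\log\log T)$.

Say that a problem *forces regret $z$* if every learner, on some member of $\mathcal F$, has regret at least $z$ with probability at least $1/5$.

**Theorem 7 (Lower bounds).** *Let $\lambda\in[1,2]$ and $\delta\le1/200$. There are problems with a known IID context distribution and the following properties.*

1. *For $d\ge8$, $r\ge1$ and $T\ge r^2d^2$, a two-action problem with $M=2^d$ forces regret $rd/128$, although $V_{\lambda,\delta}(f)\le Cr\log(1/\delta)$ for all $f$.*
2. *For even $M=T$, a problem forces regret $M/2$, although $V_{\lambda,\delta}(f)\le C\log(1/\delta)+(\lambda-1)M$ for all $f$.*
3. *For even $M\ge16$ and $T=M^2$, a two-action problem forces regret $\sqrt T/4$, although every $f$ has a $(C\log(1/\delta),\delta)$-verifier against $\mathcal F$ itself.*

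Part 1 forces a multiplicative overhead of order $\log M/\log(1/\delta)$ at every scale $r$. Part 2 forces the factor $1/(\lambda-1)$, and an overhead of order $M/\log(1/\delta)$ at $\lambda=1$. Part 3 shows that some enlargement is needed even with two actions.

## 5 Conclusion

Up to logarithmic factors and an unavoidable enlargement of the class, knowing the true model does not help an algorithm certify its regret. The exploration needed to check a correct model also suffices to find one. For adaptive contexts, it remains open whether the optimal overhead has one factor of $\log M$ or two.

## A Related work and limitations

**Instance optimality.** The closest general theory is that of Wagenmaker & Foster (2023). They attain the Graves–Lai rate with additional terms governed by an allocation-estimation coefficient, and show under technical conditions that such a cost is necessary. The examples in Theorem 7(2–3) express the same obstruction. Our benchmark differs from theirs, and we give up their sharp leading constant. In return, the comparison holds at every horizon, for adaptive contexts, with no structural coefficient. The bounds of Foster et al. (2020) are optimal over classes with given disagreement parameters, which does not imply optimality for a given class and instance.

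**Decision-estimation coefficients.** The inner problem in (3) is a symmetrized constrained decision-estimation coefficient (Foster et al., 2021; 2023). The general upper bounds in that theory, and in its offline-oracle counterpart (Qin & Zhang, 2026), take a worst case over reference models. Theorem 4 uses only the true model.

**Certificates and advice.** Dann et al. (2019) introduced policy certificates. Bachoc et al. (2021) characterize certified noiseless Lipschitz optimization instance by instance. Their lower bound uses slack in the Lipschitz constant, which plays the role of our enlargement. Cutkosky et al. (2022) study untrusted hints in linear bandits. Corralling $M$ base algorithms (Agarwal et al., 2017) costs a term polynomial in both $M$ and $T$.

**Greedy algorithms.** Diversity conditions make exploration unnecessary in linear models (Kannan et al., 2018; Hao et al., 2020; Bastani et al., 2021). Condition (4) applies to arbitrary finite classes and is also necessary for greedy verification.

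**Borrowed tools.** Vote uses halving (Littlestone, 1988) and regressor elimination (Agarwal et al., 2012). Duel uses tempered posteriors (Zhang, 2006), and its two samples recall query by committee (Seung et al., 1992). The potential in Appendix D follows Devanur et al. (2011). To our knowledge, the reduction, Lemma 1, the exchange of residuals, and the threshold at $\lambda=1$ are new.

**Limitations.** The learner's certificate is valid on $\mathcal F$, while the competitor's must be valid on the enlargement. An algorithm may also have actual regret below anything it can certify. Greediness in Corollary 5 refers to a sampled surviving model, which differs from MinCE's oracle prediction. The algorithms enumerate $\mathcal F$, and outside the IID case we give no efficient construction of optimal verifiers. The constants are large, and we prove no first-order bound.

## B Certificate and regret analysis

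### B.1 Three standard tools

**Lemma 8 (Comparison).** *Let $Y_t,W_t\in[0,b]$ be adapted, with $\mathbb E_{t-1}Y_t\le\mathbb E_{t-1}W_t$. With probability at least $1-e^{-z}$, for all $n$,*

$$\sum_{t\le n}Y_t\le2\sum_{t\le n}W_t+5bz.$$

*Proof.* Put $Z_t=(Y_t-2W_t)/(5b)\le1$. Then $Z_t^2\le(Y_t+4W_t)/(25b)$, so

$$e^{Z_t}\le1+Z_t+Z_t^2\le1+\frac{6(Y_t-W_t)}{25b}.$$

Thus $\exp(\sum Z_t)$ is a supermartingale, and Ville's inequality applies. □

**Lemma 9 (Change of measure).** *Let $P,P'$ be laws of an interaction that differ only in the conditional means $\nu_t,\nu'_t$ of the Gaussian losses. Let $\theta\le T$ be a random round such that $\{\theta\ge t\}$ is determined before loss $t$ is drawn. Suppose $\sum_{t\le\theta}(\nu_t-\nu_t')^2\le\kappa^2$ always. Then $|P(E)-P'(E)|\le\kappa/2$ for every event $E$ determined before loss $\theta+1$ is drawn.*

*Proof.* By the chain rule, the KL divergence between the stopped histories is at most $\kappa^2/2$. Apply Pinsker's inequality. □

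Finally, in the environment $u$, put $I_t(g)=\sum_{s\le t}(g-u)(x_s,a_s)^2$. Expanding the Gaussian densities shows that

$$\exp\Big(-\frac{Q_t(g)-Q_t(u)}4+\frac{I_t(g)}8\Big)\tag{5}$$

is the likelihood ratio of the environment $(g+u)/2$ to $u$. For $1$-sub-Gaussian noise it is still a supermartingale. Hence, for each $g$, with probability at least $1-e^{-L}$,

$$Q_t(g)-Q_t(u)\ge\tfrac12I_t(g)-4L\qquad\text{for all }t.\tag{6}$$

### B.2 Proof of Lemma 1

Suppress $x$. Put $e_f=f-f^*$, $e_g=g-f^*$ and $\Sigma=\Delta_f+\Delta_g$. For actions $a,b$, write $d\phi=\phi(a)-\phi(b)$. The definition of $\Gamma$ gives

$$2|de_f|+2|de_g|\le\Sigma(a)+\Sigma(b)+\gamma.\tag{7}$$

Take $a=\pi_g$ and $b=\pi_f$. Then $de_f-de_g=\Sigma(\pi_g)+\Sigma(\pi_f)$, so (7) yields $\Sigma(\pi_f)\le\gamma$.

Keep $b=\pi_f$ and let $a$ be arbitrary. Now $de_g-de_f=\Delta_g(a)-\Delta_f(a)-\Sigma(\pi_f)$. So (7) yields $\Delta_g(a)\le3\Delta_f(a)+4\gamma$, that is, $\Sigma\le4\Delta_f+4\gamma$.

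Since $2f^*=f+g-e_f-e_g$, inequality (7) also gives, for all $a,b$,

$$4\big(f^*(a)-f^*(b)\big)\le3\Sigma(a)-\Sigma(b)+\gamma.$$

With $b=\pi_{f^*}$ we obtain $4\Delta_{f^*}(a)\le12\Delta_f(a)+13\gamma$. With $a=\pi_f$ we obtain $\Delta_f(b)\le\Sigma(b)\le4\Delta_{f^*}(b)+4\gamma$. □

### B.3 Proof of Theorem 2

Fix an epoch with budget $B$, condition on its past, and number its rounds from one. Let $S_t$ be the set of survivors at the start of round $t$, so that $|S_t|>n_0/2$. Note that $B\ge L\ge4$. Steps 1–3 do not assume $f^*\in S_t$.

**Step 1: survivors are accurate on most plans.** Assume (6) with $u=f^*$ for all $g\in\mathcal F$. Then $f^*$ never fails test (i), and every $g\in S_t$ has $I_t(g)\le16L+1\le17L$. Apply Lemma 8 to the draw of $\hat f_s$, once for each $g$. For $g\in S_t$ it gives

$$\sum_{s\le t}\frac1{|S_s|}\sum_{f\in S_s}(g-f^*)(x_s,a_s^f)^2\le2I_t(g)+5L\le39L.$$

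Put $J_t(f,g)=\sum_{s\le t}(g-f^*)(x_s,a^f_s)^2$. Since $S_t\subseteq S_s$ and $|S_s|\le2|S_t|$, the average of $J_t(f,g)$ over $f\in S_t$ is at most $78L=\beta/8$.

**Step 2: most survivors have the true gaps.** Call $f,g\in S_t$ *partners* if both $J_t(f,g)\le\beta$ and $J_t(g,f)\le\beta$, allowing $f=g$. By Markov's inequality, at most a quarter of the ordered pairs are not partners. Hence at least three quarters of the models in $S_t$ have a partner.

Partners passed test (ii) through round $t-1$. By (2), each of $\sum_{s\le t}\Gamma_f(g-f^*,x_s)$ and $\sum_{s\le t}\Gamma_g(f-f^*,x_s)$ is at most $B+4\le2B$. Lemma 1 now gives, for every $g$ with a partner and every sequence of actions at $x_1,\dots,x_t$,

$$\sum\Delta_{f^*}\le4\sum\Delta_g+16B,\qquad\sum\Delta_g\le4\sum\Delta_{f^*}+16B.\tag{8}$$

**Step 3: the regret of an epoch.** Suppose $f$ survives round $t$. By test (iii), at least half of the $g\in S_t$ have $\sum_{s\le t}\Delta_g(x_s,a_s^f)\le20B$. One of them has a partner, so (8) gives $\sum_{s\le t}\Delta_{f^*}(x_s,a^f_s)\le96B$. Including its last round, each plan therefore proposes actions of total true regret at most $97B$. It follows that

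$$\sum_t\frac1{|S_t|}\sum_{f\in S_t}\Delta_{f^*}(x_t,a_t^f)\le\frac2{n_0}\cdot n_0\cdot97B=194B.$$

By Lemma 8, the regret of the epoch is at most $388B+5L\le393B$. Each budget has at most $1+\log_2M\le2\log_2M$ epochs. Summing over the doubling budgets proves part 1.

**Step 4: the true model survives.** Suppose $B\ge B^*$, $f^*\in S_1$, and all prefixes of its plan are $B$-certified. Then $f^*$ passes tests (i) and (ii). By the second inequality in (8), at least three quarters of the survivors assign its proposals regret at most $20B$, so it passes test (iii). Thus the first budget that reaches $B^*$ is never doubled. That budget is at most $2B^*$, which proves part 2.

The events used in one epoch fail with total probability at most $(2M+1+5M^2T)e^{-L}$. There are at most $T$ epochs, so the overall failure probability is at most $\eta$. □

## C From verifiers to valid plans

Fix $f\in\mathcal F$ and $h\in\mathcal H$, and write $\Gamma_s=\Gamma_f(h,x_s)$. A run *misses $h$* if, for some $t$, it has $\sum_{s\le t}h(x_s,a_s)^2\le c$ and $\sum_{s\le t}\Gamma_s>2R$.

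**Lemma 10.** *Against any adversary in the regime, the rehearsal with cap $R$ of an $R$-verifier misses $h$ with probability at most $0.07$.*

*Proof.* Put $\delta=1/200$. By completeness and by soundness at $f$, the rehearsal switches to $\pi_f$ with probability at most $2\delta$.

Let $\theta$ be the last $t\le T$ with $\sum_{s\le t}h(x_s,a_s)^2\le c$. Let $E_\pm$ be the event that the verifier chose all actions through round $\theta$ and $\mathrm{Reg}_{f\pm2h}(\theta)>R$. If the simulated losses came from $f\pm2h$, soundness would bound the probability of $E_\pm$ by $\delta$. Under $f$, Lemma 9 with $\kappa=2\sqrt c$ therefore bounds it by $\delta+1/40$.

By (1), a miss without a switch implies $E_+$ or $E_-$. The total probability is at most $4\delta+1/20=0.07$. □

**Lemma 11.** *If $\mathsf{Ver}_f$ is an $R$-verifier with $R\ge1$, its rehearsal plan with budget $B=25mR$ is $B$-valid.*

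*Proof.* The caps give $\sum\Delta_f\le mR$. It remains to prove (2). Fix $h$.

First we bound the number of copies that miss $h$. For a transcript $\omega$ of one copy's contexts and actions, let $v(\omega)$ be the supremum, over adversaries, of the conditional probability that the copy misses $h$ within $T$ rounds. Lemma 10 gives $v(\emptyset)\le0.07$, and $v=1$ after a miss. One more round with a context from any $D\in\mathcal D$ cannot increase $v$ in expectation.

The copies' randomness is independent and private. So, given all transcripts, the law of a copy's next action depends only on its own transcript and the new context. The selected copy is independent of that context. Hence

$$\prod_{i=1}^m\big(1+(e-1)v(\omega_i)\big)$$

is a supermartingale. It starts below $e^{m/8}$, and it is at least $e^k$ once $k$ copies have missed $h$. Except with probability $e^{-m/8}\le e^{-L}$, fewer than $m/4$ copies ever miss $h$.

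Call a copy *light* while the sum of $\Gamma_s$ over its rounds is at most $2R$. Suppose $\sum_{s\le t}h(x_s,a_s)^2\le\beta=cm/4$. Then at most $m/4$ copies have their own sum of $h^2$ above $c$. So at least half the copies are light after round $t$, and hence before every round $s\le t$.

Apply Lemma 8 with $b=8$ to

$$Y_s=\Gamma_s\mathbf 1\{\text{at least half the copies are light}\},\qquad W_s=2\Gamma_s\mathbf 1\{\text{the selected copy is light}\},$$

where lightness is evaluated before round $s$. A copy receives a total of at most $2R+4$ while light, so $\sum W_s\le2m(2R+4)$. Except with probability $e^{-L}$,

$$\sum_{s\le t}\Gamma_s\le4m(2R+4)+40L\le25mR.$$

A union bound over $|\mathcal H|\le M^2$ completes the proof. □

*Proof of Theorem 3.* An $R$-verifier is also an $R'$-verifier for every $R'\ge R$. By Lemma 11, Theorem 2 applies with $B^*=25mR=O(LR)$. For the last assertion, let each $\mathsf{Ver}_f$ be a $V(f)$-verifier. □

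## D The exploration laws

### D.1 Every verifier pays the cost (3)

Let $f$ have an $R$-verifier with $R\ge1$, and fix $n\le T$. If $n<6400$, the greedy allocation bounds the $n$th term of (3) by $4n\le C$.

Otherwise run the rehearsal for $n'=\lfloor n/6400\rfloor$ rounds, and set

$$p(a\mid x)=\frac1{n'}\sum_{t\le n'}\Pr(a_t=a\mid x_t=x).$$

The cap gives $n'\mathbb E_p\Delta_f\le R$. Suppose $\mathbb E_ph^2<1/n$. The expected sum of $h^2$ is then below $c/4$. Markov's inequality and Lemma 10 give $\Pr(\sum_{s\le n'}\Gamma_s>2R)\le0.32$.

Put $G=n'\mathbb E\Gamma_f(h,x)$. The sum $\sum_{s\le n'}\Gamma_s$ has mean $G$ and variance at most $4G$. If $G>4R+32$, Chebyshev's inequality makes it exceed $G/2>2R$ with probability at least $1/2$, a contradiction. So $G\le4R+32$. Since $n\le12800n'$, we conclude that $\mathcal C(f,D)\le CR$.

### D.2 A plan that does not know the distribution

Put $m_0=4\beta$. For budget $B$, set $r=\max\{1,B/(81m_0\log_2T)\}$. The plan for $f$ works in stages $k=0,1,\dots$ of length $m_02^k$. In stage $0$ it plays $\pi_f$.

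In stage $k\ge1$, put $n=2^k$. If this stage is reached, then $n\le T$. Call $h\in\mathcal H$ a *target* if the sum $G_k(h)$ of $\Gamma_f(h,x_s)$ over stage $k-1$ exceeds $2m_0r$. The plan chooses $a_t$ to minimize

$$\Phi_t=\exp\Big(\sum_s\Big[\frac{\Delta_f(x_s,a_s)}r-\frac2n\Big]\Big)+\sum_{\text{targets }h}\exp\Big(\sum_s\Big[\frac1{2n}-h(x_s,a_s)^2\Big]\Big),$$

where $s$ runs over the current stage through round $t$.

**Lemma 12.** *If $B\ge81m_0\,\mathcal C(f,D)\log_2T$, this plan is $B$-valid in the regime $\{D\}$.*

*Proof.* Here $r\ge\mathcal C(f,D)$. Write $\bar\Gamma=\mathbb E\Gamma_f(h,x)$. Lemma 8 with $b=4$ and $20L\le m_0$ gives, for all $h$, all stages and all $t$,

$$G_k(h)\le m_0n\bar\Gamma+m_0,\qquad m_0n\bar\Gamma\le4G_k(h)+2m_0,\qquad\sum_{s\le t}\Gamma_s\le2t\bar\Gamma+m_0.$$

So targets have $n\bar\Gamma>r$, and all other $h$ have $n\bar\Gamma\le10r$.

Let $p$ be the minimizer in (3) at scale $n$. Then $\mathbb E_p\Delta_f/r\le1/n$, and every target has $\mathbb E_ph^2\ge1/n$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So drawing $a_t$ from $p$ would not increase $\Phi$ in expectation, and the minimizing action does no worse.

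Thus $\Phi$ is a supermartingale that starts at no more than $M^2+1$. It stays below $e^L$ except with probability $(M^2+1)e^{-L}$. In that case the stage has $\sum\Delta_f\le r(2m_0+L)\le3m_0r$. At its end, every target has $\sum h^2\ge m_0/2-L>\beta$.

Summing over stages gives $\sum\Delta_f\le3m_0r\log_2T\le B$. For (2), let $t$ lie in stage $k+1\ge2$, and suppose $\sum_{s\le t}h^2\le\beta$. Then $h$ was not a target in stage $k$. Since $t\le4m_02^k$, we get $\sum_{s\le t}\Gamma_s\le80m_0r+m_0\le B$. In stages $0$ and $1$ this sum is at most $12m_0\le B$. The total failure probability is at most $5M^2Te^{-L}$. □

*Proof of Theorem 4.* Section D.1 gives the lower bound on $V$. Lemma 12 and Theorem 2 give the bound for Vote. Each round requires only sums and maxima over models, differences and actions, which gives the running time.

For the upper bound on $V$, take $\eta=1/200$ and $B=81m_0\,\mathcal C(f,D)\log_2T$. Follow the plan of $f$, and reject when

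$$Q_t(f)>\min_{u\in\mathcal F_2(f)}Q_t(u)+4L.$$

By (6), completeness fails with probability at most $2M^2e^{-L}\le\eta$.

In an environment $u=f+\alpha h$ with $\alpha\in\{1,2\}$, (6) gives $\sum h^2\le16L+1\le\beta$ through the last round played. Validity gives $\sum\Gamma_s\le B$ and $\sum\Delta_f\le B$. By (1) and the convexity of $u\mapsto\Delta_u$, we have $\Delta_u\le2\Delta_f+\Gamma_f(h,\cdot)$. The regret is therefore at most $3B$, except with probability $(5M^2T+1)e^{-L}\le\eta$. □

### D.3 Proof of Corollary 5

(a) The greedy plan of $f^*$ has $\sum\Delta_{f^*}=0$. Apply Lemma 8, then (4), then Lemma 8 again. Whenever $\sum_{s\le t}h^2\le\beta$, this gives

$$\sum_{s\le t}\Gamma_s\le2r\Big(\sum_{s\le t}\mathbb E_{D_s}h(x,\pi_{f^*}(x))^2+1\Big)+20L\le2r(2\beta+5L+1)+20L.$$

So the plan is $CrL$-valid, and Theorem 2 applies.

Conversely, fix $D\in\mathcal D$. For a greedy verifier, the allocation in Section D.1 is $\pi_{f^*}$. Put $v=\mathbb E_Dh(x,\pi_{f^*}(x))^2$. That section gives $\mathbb E_D\Gamma_{f^*}(h,x)\le CR/n$ whenever $n\le T$ and $nv<1$. The largest such $n$ satisfies $1/n\le2v+1/T$, which proves (4). If there is no such $n$, then $v=1$ and (4) holds with $r=4$.

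(b) Start with $B=25mR$. Give $f$ the rehearsal plan of an $R$-verifier with at most $N$ departures if one exists, and the greedy plan otherwise. By Step 4 of Section B.3 the budget never doubles, which gives the regret bound.

Each plan departs from its greedy policy at most $mN$ times per epoch. The averaging in Step 3 and one more use of Lemma 8 bound Vote's departures by $4mN+5L$ per epoch. There are none if $N=0$. The extra event fits within the same union bound. □

## E Analysis of Duel

Fix a level $R\ge\log(1/\delta)$ and a duel. Condition on its past, number its rounds from one, and let $T'$ be the remaining horizon. Call the rounds in which $f$ is active *stream 1*, and the others *stream 2*. Given the coins, each stream is an admissible oblivious context sequence.

For the analysis, let both verifiers draw tentative actions $a^1,a^2$ before each coin, and discard the idle one. We suppress the context in pointwise inequalities.

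### E.1 Every duel has small regret

**Lemma 13.** *With probability at least $1-3\delta$, the regret of the duel is at most $6\bar X$.*

*Proof.* The two verifiers experience the environments $u=f+f^*-g$ and $v=g+f^*-f$. These lie in $\mathcal F_\lambda(f)$ and $\mathcal F_\lambda(g)$, respectively. Since $v=u+2(g-f)$,

$$\Delta_v(a^1)=\Delta_v(a^2)+v(a^1)-v(a^2)\le\Delta_v(a^2)+\Delta_u(a^1)+2\Delta_g(a^1)+2\Delta_f(a^2).$$

By symmetry, the right side also bounds $\Delta_u(a^2)$. Moreover $f^*=(u+v)/2$, so $\Delta_{f^*}\le(\Delta_u+\Delta_v)/2$. Therefore

$$\Delta_{f^*}(a^1)+\Delta_{f^*}(a^2)\le\big(\tfrac32\Delta_u+2\Delta_g\big)(a^1)+\big(\tfrac32\Delta_v+2\Delta_f\big)(a^2).$$

Let $Y_t$ and $W_t$ be the terms that the coin selects on the left and on the right. Both lie in $[0,7]$. Except with probability $2\delta$, soundness and the stopping rule give $\sum W_t\le3R+2(\bar X+1)$. Lemma 8 then bounds the regret by $6R+4\bar X+4+35\log(1/\delta)\le6\bar X$. □

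### E.2 Few duels end

Draw a third model $w\sim\mu$, independently and only for the analysis. Let $\tau$ be the round in which the duel ends, with $\tau=\infty$ if it does not end. Continue the process after $\tau$, letting a verifier that has rejected play greedily. Put

$$I_t=\sum_{s\le t}(w-f^*)(x_s,a_s)^2,\qquad J_t=\sum_{s\le t}(\mathrm{idle}-f^*)(x_s,a_s)^2.$$

Let $\theta$ be the last $t\le T'$ with $I_t\le c$ and $J_t\le2c$. We compare three auxiliary laws, which differ only in the mean of $\ell_t$.

| Law | Mean of $\ell_t$ |
|---|---|
| $P_0$ | $\mathrm{idle}$ |
| $P_1$ | $\mathrm{idle}+\lambda(\mathrm{idle}-f^*)$ |
| $P_2$ | $(w+f^*)/2$ |

**Lemma 14.** *$P_2(\tau=\infty\text{ or }I_\tau>c)\ge1/15$.*

*Proof.* **Step 1: under $P_0$, the duel rarely ends by round $\theta$.** Under $P_1$ the verifiers experience $u'=f+\lambda(g-f^*)$ and $v'=g+\lambda(f-f^*)$. Since $u'-v'=(\lambda-1)(g-f)$,

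$$\begin{aligned}\Delta_{u'}(a^1)+\Delta_{v'}(a^2)&\ge(u'-v')(a^1)-(u'-v')(a^2)\\&=(\lambda-1)\big[\Delta_g(a^1)+\Delta_f(a^2)-\Delta_f(a^1)-\Delta_g(a^2)\big].\end{aligned}$$

As $\lambda-1\le1$, this gives

$$(\lambda-1)\big[\Delta_g(a^1)+\Delta_f(a^2)\big]\le(\Delta_{u'}+\Delta_f)(a^1)+(\Delta_{v'}+\Delta_g)(a^2).$$

Apply soundness and Lemma 8 with $b=6$. With $P_1$-probability at least $1-3\delta$, every $t\le\min\{\tau,\theta\}$ satisfies

$$(\lambda-1)X_t\le4R+2\sum_{s\le t}\Delta_{\mathrm{active}}(x_s,a_s)+30\log(1/\delta).\tag{9}$$

By Lemma 9 with $\kappa=2\sqrt{2c}$, this event has $P_0$-probability at least $1-3\delta-\sqrt{2c}$.

Under $P_0$ each verifier experiences its own model. Except with probability $4\delta$, neither rejects and $\sum\Delta_{\mathrm{active}}\le2R$. Then (9) gives $X_t\le\bar X$. Hence

$$P_0(\tau\le\theta)\le7\delta+\sqrt{2c}.$$

**Step 2: symmetry.** Let $E$ be the event that $\theta=T'$ or $I_{\theta+1}>c$. We show that $P_0(E)\ge1/6$.

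Draw all contexts and coins first, which is possible because the adversary is oblivious. Draw $f_1,f_2,f_3$ independently from $\mu$. Run each $\mathsf{Ver}_{f_i}$ independently on each stream, with losses from its own model. For $i\ne j$, let $\sigma(i,k,j)$ be the first round at which the sum of $(f_j-f^*)^2$ along the run of $\mathsf{Ver}_{f_i}$ on stream $k$ exceeds $c$. Set it to $\infty$ if there is none.

Each of the six assignments of $f_1,f_2,f_3$ to the roles $(f,g,w)$ produces a process with law $P_0$. Choose $(i,k,j)$ minimizing $\sigma$. Consider the assignment in which $f_i$ is active on stream $k$ and $w=f_j$.

If $J_t>2c$, one of the streams contributes more than $c$ to $J_t$, so some value of $\sigma$ is at most $t$. By minimality $\sigma(i,k,j)\le t$, and so $I_t>c$. This assignment therefore satisfies $E$. Since at least one of the six assignments always does, $P_0(E)\ge1/6$.

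**Step 3: transfer to $P_2$.** Through round $\theta$, the Euclidean distance between the mean sequences of $P_0$ and $P_2$ is at most $\sqrt c/2+\sqrt{2c}\le2\sqrt c$. Lemma 9 gives

$$P_2(E\cap\{\tau>\theta\})\ge\frac16-7\delta-\sqrt{2c}-\sqrt c\ge\frac1{15}.$$

On this event, either $\tau=\infty$ or $I_\tau\ge I_{\theta+1}>c$. □

*Proof of Theorem 6.* Consider the first level with $R\ge V_{\lambda,\delta}(f^*)$, so that $f^*\in\mathcal F^R$. Define

$$Z=\sum_{w\in\mathcal F^R}e^{-(Q(w)-Q(f^*))/4}.$$

This starts at no more than $M$ and is always at least $1$. By the likelihood ratio (5) and Lemma 14, each duel satisfies, conditionally on its past,

$$\mathbb E\Big[\frac{Z_{\mathrm{end}}}{Z_{\mathrm{start}}}\mathbf 1\{\tau<\infty\}\Big]=\mathbb E_{P_2}\big[e^{-I_\tau/8}\mathbf 1\{\tau<\infty\}\big]\le1-\rho.$$

Hence all $K$ duels of this level end with probability at most $M(1-\rho)^K\le\delta$.

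There are $O(\log T)$ levels up to this one, and its value of $R$ is at most $2V_{\lambda,\delta}(f^*)+\lceil\log(1/\delta)\rceil$. Apply Lemma 13 to each of their $O(K\log T)$ duels, and sum the geometric series. □

## F Proof of the lower bounds

**Part 1.** Put $q=d/(16T)$, $\epsilon_0=rq$ and $\epsilon_1=1$. A context is a pair $(z,b)$, where $z$ is uniform on $\{0,1\}^d$ and $b$ is an independent Bernoulli$(q)$ variable. Call rounds with $b=1$ *informative*. The actions are $\pm1$. For $y\in\{0,1\}^d$, let $\chi_y(z)=(-1)^{\langle y,z\rangle}$ and

$$f_y((z,b),a)=\tfrac12+\tfrac12\epsilon_b\,a\,\chi_y(z).$$

The verifier for $f_y$ plays greedily. Every $u\in\mathcal F_\lambda(f_y)$ other than $f_y$ differs from it by at least $1$ on half of the informative contexts. So on informative rounds, the probability that $|\ell_t-f_y(x_t,a_t)|>1$ is larger under $u$ than under $f_y$ by a universal constant.

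A threshold test on the first $k=O(\log(1/\delta))$ informative rounds therefore has both error probabilities at most $\delta/2$. With probability at least $1-\delta/2$, the test finishes or the horizon ends within $O(k/q)$ rounds. The regret until then is at most $5k+O(\epsilon_0k/q)=O(rk)$. Under $f_y$ the regret is zero.

Now fix a learner and draw $y$ uniformly. Replace the mean of every uninformative observation by $1/2$. By Lemma 9, this changes probabilities by at most $\epsilon_0\sqrt T/4\le1/64$.

With probability at least $7/8$ there are at most $d/2$ informative rounds. In that case each uninformative $z_t$ lies outside the linear span of the informative ones with probability at least $15/16$. Its parity is then uniform given everything the learner observes. The number $W$ of wrong actions on uninformative rounds therefore satisfies

$$\mathbb EW\ge\tfrac78\cdot\tfrac{15}{16}\cdot\tfrac12\,(T-d/2)\ge0.35\,T.$$

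Since $W\le T$, we get $\Pr(W\ge T/8)\ge1/4$. In the original problem, the regret is thus at least $\epsilon_0T/8=rd/128$ with probability at least $1/4-1/64>1/5$.

**Part 2.** Take one context, $M$ actions, and $f_i(a)=\mathbf 1\{a\ne i\}$. For uniform $i$, even a learner with noiseless feedback misses action $i$ throughout its first $M/2$ rounds with probability at least $1/2$.

The verifier for $f_i$ always plays $i$. It rejects if its first $k=O(\log(1/\delta))$ losses average more than $1/2$. Consider $u=f_i+\alpha(f_j-f_l)$ with $j\ne l$ and $\alpha\in\{1,\lambda\}$.

If $l=i$, then $u(i)\ge1$, and with probability at least $1-\delta$ the verifier rejects after regret at most $5k$. If $l\ne i$, then $u(i)\le0$ and all other means are at least $1-\lambda$, so the regret is at most $(\lambda-1)T$. Under $f_i$, the regret is zero and rejection has probability at most $\delta$.

**Part 3.** Let contexts be uniform on $\{1,\dots,M\}$, with $f_i(x,1)=1/2$ and $f_i(x,2)=\mathbf 1\{x\ne i\}$.

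The verifier for $f_i$ plays greedily. It rejects if its first $k=O(\log(1/\delta))$ losses at context $i$ average more than $1/2$. Under $f_j$ with $j\ne i$, it incurs regret only at contexts $i$ and $j$, which are equally likely. So its regret until it stops is $O(k)$ with probability at least $1-\delta$.

Now give the learner noiseless feedback, and consider its run when action 2 always has loss $1$. Let $\Pi$ contain the first $M/2$ distinct contexts at which it plays action 2, or all such contexts if there are fewer. A uniform $i$ lies outside $\Pi$ with probability at least $1/2$.

In that case, under $f_i$, the learner either plays action 2 at $M/2$ wrong contexts or never plays it at context $i$. By Chebyshev's inequality, context $i$ appears at least $M/2$ times except with probability $4/M\le1/4$. Each wrong action costs $1/2$, so the regret is at least $M/4=\sqrt T/4$ with probability at least $1/4$. □
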